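# Joint Confidence Sets for the Dates of a Bubble: Finite-Sample Coverage under Symmetric Shocks and Asymptotically Minimal Length under Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a joint confidence set for the emergence, collapse, and recovery dates in the four-regime autoregressive bubble model. If the shocks are sign-symmetric, its coverage is at least nominal for every sample size and all admissible coefficients, without moment conditions. For mildly explosive bubbles, it remains asymptotically valid without symmetry if the shocks are martingale differences with more than two moments whose squares obey a law of large numbers at a polynomial rate. Under normal shocks, and outside two borderline parameter configurations, its normalized expected length attains the asymptotic minimax bound, including the constant. The first step of the construction also gives rates for the emergence and collapse dates under the weaker assumption of Kurozumi and Skrobotov (2025).

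## 1 Introduction

Recursive right-tailed unit root tests, introduced by Phillips, Wu, and Yu (2011) and Phillips, Shi, and Yu (2015), are the usual tool for detecting bubbles. Versions that tolerate changing volatility include those of Harvey, Leybourne, and Zu (2020) and Sarkar and Wells (2026). Least squares estimation of the bubble dates was analyzed by Pang et al. (2018), Pang, Du, and Chong (2021), and Kurozumi and Skrobotov (2023). With explosive root $1+a/T^\alpha$ and collapsing root $1-b/T^\beta$, the estimation error is of order $T^{2\alpha-1}$ for the emergence date when $\alpha>1/2$, and of order $T^\beta$ for the recovery date when $\alpha>\beta$.

The closest work to ours is Kurozumi and Skrobotov (2025) (hereafter KS), who obtain confidence sets by inverting tests for each date. Their Theorems 1, 3, and 5 give null limits, and their Theorems 2, 4, and 6 give consistency when the hypothesized and true break fractions differ. These results do not say whether an error of order $o(T)$ is detected, or how short a set can be. KS exclude $\alpha=\beta$ for the recovery date and leave joint inference open. Their guarantee is also only asymptotic. In their weakest design, with estimated regime ends, the recommended 90% sets have coverage 0.71, 0.46, and 0.71.

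In this article, we construct one joint confidence set and prove the following.

1. Under sign-symmetric shocks, its coverage is at least nominal in every finite sample. This includes the designs just mentioned.
2. Under the assumption of KS together with a moment condition (Assumption 2), it is asymptotically valid for all $\alpha,\beta\in(0,1)$.
3. Under the same conditions, and outside two borderline cases, it either determines a date exactly or localizes it at the rate $T^{2\alpha-1}$ or $T^\beta$. Under normal shocks, no asymptotically valid set is shorter in the sense of Theorem 4, even if it uses the true coefficients.

Under the assumption of KS alone, our first step localizes the emergence date within $\max(1,T^{2\alpha-1})$ times any prescribed diverging factor. For $\alpha\ge1/2$, we show that this factor cannot be removed when the law of the shocks may depend on $T$.

Several ingredients are borrowed. The link between averaged likelihood ratios and expected length goes back to Pratt (1961); for break dates, see Siegmund (1988), Elliott and Müller (2007), and Müller and Norets (2016). Multiscale residual tests are used by Frick, Munk, and Sieling (2014) and, with autoregression, by Fryzlewicz (2024). The sign instrument is that of So and Shin (1999), and the martingales for symmetric variables follow de la Peña (1999) and Ramdas et al. (2020). Rebuilding an autoregression from sign-flipped residuals is the sign-perturbed sums idea (Carè et al., 2024), and spending part of the level on a preliminary set follows Berger and Boos (1994). Our contribution is a combination that eliminates the unknown coefficients of the bubble model at no first-order cost, together with the matching lower bounds.

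Section 2 states the model. Section 3 defines the set and gives the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Model and Assumptions

We observe $y_0,\dots,y_T$ from the driftless model of KS,

$$
\Delta y_t=\theta_ty_{t-1}+\varepsilon_t,\qquad
\theta_t=\begin{cases}\rho_a,&T_e<t\le T_c,\\-\rho_b,&T_c<t\le T_r,\\0,&\text{otherwise},\end{cases}\tag{1}
$$

where $\rho_a>0$, $0<\rho_b<1$, and $1\le T_e<T_c<T_r<T$. Write $\phi_a=1+\rho_a$ and $\phi_b=1-\rho_b$. The law of the shocks may depend on $T$. Time intervals are intervals of integers, and $\ell\in\{e,c,r\}$ labels the dates.

**Assumption 1.** (a) $\rho_a=a/T^\alpha$ and $\rho_b=b/T^\beta$ with $a,b>0$ and $\alpha,\beta\in(0,1)$. Also $T_\ell/T\to\lambda_\ell$ with $0<\lambda_e<\lambda_c<\lambda_r<1$, and $y_0=o_p(\sqrt T)$.

(b) $E[\varepsilon_t\mid y_0,\varepsilon_1,\dots,\varepsilon_{t-1}]=0$ and $E\varepsilon_t^2\le\bar\sigma^2<\infty$.

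(c) For some $\sigma>0$ and all $s\in[0,1]$, both $T^{-1}\sum_{t\le Ts}E\varepsilon_t^2$ and $T^{-1}\sum_{t\le Ts}\varepsilon_t^2$ converge in probability to $s\sigma^2$. Moreover, $T^{-1/2}\sum_{t\le Ts}\varepsilon_t\Rightarrow\sigma W(s)$ as a process, where $W$ is a standard Brownian motion.

**Assumption 2.** For some $\gamma\in(0,1]$ and $C<\infty$, and for all $t$ and all intervals $I$,
$$E|\varepsilon_t|^{2+2\gamma}\le C,\qquad E\Big|\sum_{t\in I}(\varepsilon_t^2-\sigma^2)\Big|\le C|I|^{1-\gamma}.$$

**Assumption 3.** The law of $(y_0,\xi_1\varepsilon_1,\dots,\xi_T\varepsilon_T)$ is the same for all $\xi\in\{-1,1\}^T$.

Assumption 1 is the setting of KS. Assumption 2 adds a rate to their law of large numbers. It holds, for example, for i.i.d. shocks with more than two moments.

Assumption 3 is used only for finite-sample coverage. With $y_0$ fixed, it allows independent symmetric shocks with arbitrary scales and tails, and standard GARCH shocks with symmetric innovations.

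The net growth over the episode is $G=\phi_a^{T_c-T_e}\phi_b^{T_r-T_c}$. The scales of the three dates are

$$
n_e=\max\Big\{1,\frac1{\rho_a^2T}\Big\},\qquad n_c=1,\qquad
n_r=\max\Big\{1,\min\Big(\frac1{\rho_b},\frac1{\rho_b^2TG^2}\Big)\Big\}.
$$

We classify the dates as follows.

- The collapse date is always *fast*.
- The emergence date is *fast* if $\alpha<1/2$ and *slow* if $\alpha>1/2$.
- The recovery date is *fast* if $\alpha<\beta$ and *slow* if $\alpha>\beta$. If $\alpha=\beta$, it is fast or slow according as $a(\lambda_c-\lambda_e)-b(\lambda_r-\lambda_c)$ is positive or negative.

The two remaining cases are *borderline*. The factor $G$ grows exponentially in a power of $T$ when recovery is fast, and decays in the same way when it is slow. Hence, for large $T$, fast dates have $n_\ell=1$, while slow dates have $n_e=T^{2\alpha-1}/a^2$ and $n_r=T^\beta/b$.

## 3 Construction of the Confidence Set

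A candidate for $\vartheta_0=(T_e,T_c,T_r,\rho_a,\rho_b)$ is a vector $\vartheta=(k_e,k_c,k_r,d_a,d_b)$ satisfying the restrictions below (1). It determines $\theta_t(\vartheta)$, $G(\vartheta)$, and the residuals $u_t=\Delta y_t-\theta_t(\vartheta)y_{t-1}$.

To *randomize on a set $J$*, multiply the $u_t$ with $t\in J$ by independent fair signs, and rebuild the path from $y_0$ using (1) with parameter $\vartheta$. A star marks quantities computed from the rebuilt path, and $P^*$ is probability over the signs.

Fix a level $\delta\in(0,1)$ and a threshold $x=x_T$ such that $\eta:=112e^{-x}<\delta$. All asymptotic statements assume $x=O(\log\log T)$.

### 3.1 Preliminary Set Based on Residual Tests

For an interval $I\subset(0,T]$ and $N\ge1$, with $\operatorname{sgn}(0)=1$, let

$$
Q(I,N)=\max_{\pm}\sum_{t\in I}\log\Big[1\pm\tanh\frac{\operatorname{sgn}(y_{t-1})u_t}{\sqrt N}\Big].
$$

The data may be measured in any fixed unit. Window lengths far from the scales implied by $\vartheta$ are penalized by

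$$
\pi(N)=\min\Big\{|\log_2(N/n)|:\ n\in\Big\{1,\frac1{d_a^2T},\frac1{d_b},\frac1{d_b^2TG(\vartheta)^2}\Big\}\Big\}.
$$

Let $g_e=d_a$, $g_c=d_a+d_b$, and $g_r=d_b$ be the hypothesized jumps of the coefficient, and put $m_{\ell,t}=\big||u_t|-g_\ell|y_{t-1}|\big|$. We reject $\vartheta$ if any of the following occurs.

**(R1)** $Q(I,T)>x+2\log T$ for some interval $I$.

**(R2)** $Q(I,N)>x+\pi(N)$ for some $\ell$, some $N\in\{1,2,4,\dots\}$, and some $I\in\{(k_\ell-N,k_\ell],\,(k_\ell,k_\ell+N]\}$ contained in $(0,T]$.

**(R3)** For some $\ell$ and $t\in\{k_\ell,k_\ell+1\}$, both $|u_t|\ge x$ and $P^*(m^*_{\ell,t}\le m_{\ell,t})\le e^{-x}$, where we randomize on $(0,k_e/2]$.

Let $\mathcal S$ be the set of candidates not rejected. Test (R1) removes gross errors, and (R2) localizes the dates. Test (R3) detects even a single misclassified observation at a fast date, because its residual then matches $g_\ell|y_{t-1}|$ too closely to be chance.

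### 3.2 Confidence Set Based on an Averaged Likelihood Ratio

Let $\mathcal A\subset\{e,c,r\}$ be the dates of interest. Put

$$
L=\sqrt{\log T},\qquad h_e=\lfloor L/(d_a^2T)\rfloor,\qquad h_r=\lfloor L/d_b\rfloor,\qquad J_\ell=(k_\ell-h_\ell,k_\ell+h_\ell].
$$

The date $e$ is *active* at $\vartheta$ if $e\in\mathcal A$, $h_e\ge\log T$, and $J_e\subset(0,k_c]$. The date $r$ is active if $r\in\mathcal A$, $h_r\ge\log T$, $J_r\subset(k_c,T]$, and $G(\vartheta)\le T^{-2}$.

With the convention $\sum_{k+1}^j=-\sum_{j+1}^k$ for $j<k$, define

$$
\psi_e(j)=-\sum_{t=k_e+1}^j\Big(d_ay_{t-1}\Delta y_t-\tfrac12d_a^2y_{t-1}^2\Big),\qquad
\psi_r(j)=-\sum_{t=k_r+1}^j\Big(d_by_{t-1}\Delta y_t+\tfrac12d_b^2y_{t-1}^2\Big).
$$

Then $\psi_\ell(j)/\sigma^2$ is the Gaussian log likelihood ratio for moving the date from $k_\ell$ to $j$. With $\hat\sigma_\ell^2=(2h_\ell)^{-1}\sum_{J_\ell}u_t^2$, let

$$
R_e=\frac{d_a^2y_{k_e}^2}{\hat\sigma_e^2}\sum_{|j-k_e|\le h_e}e^{\psi_e(j)/\hat\sigma_e^2},\qquad
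R_r=d_b\sum_{|j-k_r|\le h_r}e^{\psi_r(j)/\hat\sigma_r^2},
$$

and set $R_\ell=1$ if $\hat\sigma_\ell=0$. Let $R(\vartheta)$ be the product of the $R_\ell$ over the active dates, the empty product being one. Randomizing on the union of the active windows gives the $p$-value $p(\vartheta)=P^*(R^*(\vartheta)\ge R(\vartheta))$. Our confidence set is

$$
\mathcal C=\{\vartheta\in\mathcal S:\ p(\vartheta)>\delta-\eta\}.
$$

We report its projection $\mathcal C_{\mathcal A}$ on $(k_\ell)_{\ell\in\mathcal A}$. The *length* $|\mathcal C_{\mathcal A}|$ is the number of its elements. Taking $\mathcal A=\{e,c,r\}$ gives the joint set, and a singleton $\mathcal A$ gives a set for one date.

### 3.3 Limiting Distribution and Coverage

Let $B_e$ and $B_r$ be independent two-sided standard Brownian motions. Let $X(v)=\int_{-\infty}^ve^{-(v-s)}dB_r(s)$ for $v\le0$, and $X(v)=X(0)+B_r(v)$ for $v>0$. Define

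$$
\log Z_e(v)=-B_e(v)-\frac{|v|}2,\qquad
\log Z_r(v)=-\frac12\Big\{X(v)^2-X(0)^2-v+\int_0^vX(s)^2ds\Big\}.\tag{2}
$$

These processes correspond to the limiting least squares criteria in Pang et al. (2018) and Kurozumi and Skrobotov (2023).

Let $\mathcal A_0$ be the set of slow dates in $\mathcal A$. When it is nonempty, put
$$R_\infty=\prod_{\ell\in\mathcal A_0}\int_{\mathbb R}Z_\ell(v)\,dv.$$
Its distribution function $F$ is continuous (Lemma 1) and free of nuisance parameters.

**Theorem 1.**

*(i) Under Assumption 3, $P(\vartheta_0\in\mathcal C)\ge1-\delta$ for every $T$ and every $\vartheta_0$.*

*(ii) Under Assumption 1(b), $P(\vartheta_0\in\mathcal S)\ge1-106\bar\sigma^2/x$ for every $T$ and every $\vartheta_0$.*

*(iii) Under Assumptions 1 and 2 with $x\to\infty$, $\liminf P(\vartheta_0\in\mathcal C)\ge1-\delta$. If $\mathcal A$ contains a slow date, the probability converges to $1-\delta$. If, in addition, $\mathcal A$ contains no borderline date, then $R(\vartheta_0)\Rightarrow R_\infty$.*

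Parts (i) and (ii) need no trimming and no lower bound on the size of the bubble. In particular, they cover local-to-unity roots.

### 3.4 Length of the Confidence Set

We next turn to false candidates. The supremum over an empty set is taken to be zero.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) For $\ell=e,c$,*
$$\sup_{\vartheta\in\mathcal S}|k_\ell-T_\ell|=O_p(x^6n_\ell).$$
*The same holds for $\ell=r$ if $G\ge1$ for all large $T$, or if Assumption 2 holds.*

*(ii) If Assumption 2 also holds, then with probability tending to one, $k_\ell=T_\ell$ for every fast date $\ell$ and every $\vartheta\in\mathcal S$.*

All sufficiently distant candidates are thus rejected simultaneously. The distance $x^6n_\ell$ is smaller by a power of $T$ than the distance of order $T$ treated by KS. Part (i) includes the borderline cases, and a constant $x$ gives the order $n_\ell$.

For slow dates, the second step removes the factor $x^6$ and yields an explicit constant. Choose $\mathrm{cv}$ with $F(\mathrm{cv})=1-\delta$, and let

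$$
V_\delta=E[R_\infty1\{R_\infty\le\mathrm{cv}\}],\qquad
w_T=\prod_{\ell\in\mathcal A_0}w_\ell,\qquad w_e=\frac{\rho_a^2y_{T_e}^2}{\sigma^2},\quad w_r=\rho_b.
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold and $x\to\infty$. Suppose that $\mathcal A$ contains a slow date and no borderline date. Then $\sup_{\vartheta\in\mathcal C}|k_\ell-T_\ell|=O_p(n_\ell)$ for $\ell\in\mathcal A$, and for every $M>0$,*

$$
\limsup_{T\to\infty}E\min\{w_T|\mathcal C_{\mathcal A}|,M\}\le V_\delta .
$$

If $\mathcal A$ contains only fast dates, then under Assumptions 1 and 2 with $x\to\infty$, the set $\mathcal C_{\mathcal A}$ consists of the true dates alone with probability tending to one. This follows from Theorems 1(ii) and 2(ii), since no date is active at $\vartheta_0$.

**Remark 1.** Suppose $\mathcal A_0=\{e\}$. By Dufresne (1990), $\int_0^\infty Z_e$ has the law of $2/E$, where $E$ is standard exponential. Hence $R_\infty$ has the law of $2/E_1+2/E_2$ with independent copies $E_1,E_2$, and

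$$
F(4/q)=e^{-q}\int_0^\infty e^{-s-q^2/(4s)}ds=qe^{-q}K_1(q),
$$

where $K_\nu$ is the modified Bessel function of the second kind. We have $(qe^{-q}K_1)'=-qe^{-q}(K_0+K_1)$ and $(e^{-q}K_0)'=-e^{-q}(K_0+K_1)$. It follows that $V_\delta=4e^{-q}K_0(q)$, where $q$ solves $qe^{-q}K_1(q)=1-\delta$. For $\delta=0.1$, $V_\delta\approx9.1$.

### 3.5 Lower Bounds

Fix $a,b,\alpha,\beta,\sigma$, and the $\lambda_\ell$. The *Gaussian model* is (1) under Assumption 1(a), with $y_0=0$ and i.i.d. $N(0,\sigma^2)$ shocks. Let $\mathcal T$ be the class of date sequences with $T_\ell/T\to\lambda_\ell$.

A sequence of sets $\mathcal C'$ for $(T_\ell)_{\ell\in\mathcal A}$ is *valid* if, in the Gaussian model, the lower limit of its coverage is at least $1-\delta$ along every sequence in $\mathcal T$. It may be randomized and may use $\rho_a$, $\rho_b$, and $\sigma$.

**Theorem 4.** *Let $\mathcal C'$ be valid. The following statements hold in the Gaussian model.*

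*(i) If $\mathcal A$ contains a slow date and no borderline date, then*
$$\sup_{M>0}\ \sup_{\mathcal T}\ \limsup_{T\to\infty}E\min\{w_T|\mathcal C'|,M\}\ge V_\delta .$$

*(ii) If $\mathcal A=\{r\}$, there is $\kappa>0$ such that $\liminf P(T_r+\lfloor\kappa n_r\rfloor\in\mathcal C')\ge(1-\delta)/2$.*

*(iii) Let $\mathcal A=\{e\}$ and $\alpha\ge1/2$. Suppose the coverage requirement also holds for every array of shocks satisfying Assumption 1. Then for every $M>0$,*
$$\liminf P(T_e-\lceil Mn_e\rceil\in\mathcal C')\ge1-\delta .$$

By Theorem 3, our set attains the bound in part (i). Under the conditions of that part, neither the unknown coefficients nor the distribution-free guarantee costs anything to first order.

Part (ii) shows that the order $n_r$ cannot be improved in the borderline case either.

Part (iii) complements Theorems 1(ii) and 2(i). Under Assumption 1 alone, $\mathcal S$ has coverage tending to one and localizes $T_e$ within $O_p(x^6n_e)$, however slowly $x$ diverges. For $\alpha\ge1/2$, no set that is valid for all such arrays achieves $O_p(n_e)$.

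## 4 Concluding Remarks

We have given a joint confidence set for the bubble dates that is valid in finite samples under sign symmetry and, outside the borderline cases, asymptotically shortest under normality.

Some limitations remain. In the borderline cases we obtain the order of the length but not its constant. When $G<1$, our rate for the recovery date uses Assumption 2, which KS do not impose for their fixed-fraction result. Finally, computing $\mathcal C_{\mathcal A}$ requires a search over dates and coefficients. We have not studied its numerical implementation or its length in small samples.

## Appendix

We write $C$ and $\kappa$ for large and small positive constants, which may change between lines, and "wpa1" for "with probability approaching one." A quantity is *negligible* if it is $O_p(T^{-\kappa})$ for some $\kappa>0$. Put $S_t=\sum_{s\le t}\varepsilon_s$ and $\tilde\varepsilon_t=\operatorname{sgn}(y_{t-1})\varepsilon_t$.

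The function $f(v)=\log(1+\tanh v)=v-\log\cosh v$ is increasing and satisfies $v-v^2/2\le f(v)\le v$.

**Proof of Theorem 1(i) and (ii).** At $\vartheta_0$ we have $u_t=\varepsilon_t$, and all windows and penalties are nonrandom.

(i) Under Assumption 3, $\tilde\varepsilon_t$ is symmetric given the past. Each product $\prod_I[1\pm\tanh(\tilde\varepsilon_t/\sqrt N)]$ therefore has mean one, so that $P(Q(I,N)>z)\le2e^{-z}$.

There are at most $T^2$ intervals, so (R1) has probability at most $2e^{-x}$. For every real $s$, $\sum_{j\in\mathbb Z}e^{-|j-s|}\le(e+1)/(e-1)$. With six windows of each length and four reference scales, (R2) has probability at most $48e^{-x}(e+1)/(e-1)<104e^{-x}$.

A randomization $p$-value over a finite group that preserves the law of the data satisfies $P(p\le z)\le z$ (Lehmann and Romano, 2005, Section 15.2). Thus (R3) has probability at most $6e^{-x}$, and $P(p(\vartheta_0)\le\delta-\eta)\le\delta-\eta$. The four bounds sum to $\delta$.

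(ii) We have $Q(I,N)\le|\sum_I\tilde\varepsilon_t|/\sqrt N$. Kolmogorov's inequality bounds the probability of (R1) by $4\bar\sigma^2/x^2$. Since $x\ge1$, we have $\sum_j(x+|j-s|)^{-2}\le4/x$, so Chebyshev's inequality bounds that of (R2) by $96\bar\sigma^2/x$. The requirement $|u_t|\ge x$ bounds that of (R3) by $6\bar\sigma^2/x^2$. ∎

Part (iii) is proved after Lemma 3.

**Proof of Theorem 2.** We first collect four facts.

*The path.* By Doob's inequality, the partial sums of $\phi_a^{T_e-s}\varepsilon_s$ over $s>T_e$ are uniformly $O_p(\rho_a^{-1/2})=o_p(\sqrt T)$. Since $y_{T_e}/\sqrt T\Rightarrow\sigma W(\lambda_e)$, we obtain, uniformly in $t$,

$$
y_t=\phi_a^{t-T_e}y_{T_e}(1+o_p(1))\ \ (T_e\le t\le T_c),\qquad
y_t=\phi_b^{\min(t,T_r)-T_c}y_{T_c}+\tilde y_t\ \ (t\ge T_c).\tag{A.1}
$$

Here $\tilde y$ solves (1) with $\tilde y_{T_c}=0$, and $E\tilde y_t^2\le\bar\sigma^2/\rho_b$ for $t\le T_r$. Summation by parts gives $|\tilde y_t|\le|\tilde y_s|+2\max_{s\le i\le t}|S_i-S_s|$ for $T_c\le s\le t$.

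*Sums of squares.* Under Assumption 2, every interval $J$ satisfies

$$
E\max_{I\subset J}\Big|\sum_I(\varepsilon_t^2-\sigma^2)\Big|\le C|J|^{1-\gamma/2}.\tag{A.2}
$$

To see this, split $J$ into blocks of length about $|J|^{1/2}$ and add their absolute deviations. A part of a block deviates by at most the deviation of that block plus $C|J|^{1/2}$.

*Uniformity over scales.* Put $\Lambda(z)=1+|\log_2z|$. Suppose that $A_N\ge0$ and $EA_N\le C$ for dyadic $N$, and that $n$ is nonrandom. Then

$$
A_N\le\Xi\,\Lambda(N/n)^2\quad\text{for all dyadic }N,\qquad 1\le\Xi=O_p(1),\tag{A.3}
$$

because $\Xi=1+\sum_NA_N/\Lambda(N/n)^2$ has bounded mean.

*The signal.* For $s\ge0$ and $s'=\min(s,1/2)$, we have $f(v+s)\ge f(v+s')\ge v-v^2+s'/2$. Hence, if $\theta_t-\theta_t(\vartheta)$ is constant on $I$,

$$
Q(I,N)\ge\frac12\sum_I\min\Big\{\frac{|\theta_t-\theta_t(\vartheta)||y_{t-1}|}{\sqrt N},\frac12\Big\}
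-\frac{|\sum_I\tilde\varepsilon_t|}{\sqrt N}-\frac{\sum_I\varepsilon_t^2}N.\tag{A.4}
$$

All bounds below are uniform over $\vartheta\in\mathcal S$.

(i) *Step 1: gross errors.* The difference $\theta_t-\theta_t(\vartheta)$ is constant on each of at most seven intervals. For $N=T$, the last two terms of (A.4) are $O_p(1)$ uniformly in $I$. Passing (R1) therefore implies, wpa1,

$$
\sum_{t=1}^T\min\Big\{\frac{|\theta_t-\theta_t(\vartheta)||y_{t-1}|}{\sqrt T},\frac12\Big\}\le35\log T.\tag{A.5}
$$

By (A.1), $|y_{T_c}|\ge\exp(T^\kappa)$ wpa1, and $y_{t-1}/y_{T_c}\to_p1$ uniformly over $|t-T_c|\le\log^2T$. All but $70\log T$ of these $t$ thus satisfy $|\theta_t-\theta_t(\vartheta)|\le\sqrt T/|y_{T_c}|$. Such a $t$ must lie in $(k_e,k_c]$ if $t\le T_c$, and in $(k_c,k_r]$ otherwise. Consequently, wpa1,

$$
|d_a-\rho_a|,\ |d_b-\rho_b|\le\frac{\sqrt T}{|y_{T_c}|},\qquad|k_c-T_c|\le70\log T,\qquad k_e<T_c<k_r.\tag{A.6}
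$$

*Step 2: a local inequality.* Suppose $D=|k_\ell-T_\ell|\ge1$. Take the dyadic $N\in(D/2,D]$, and let $I$ be the window of length $N$ in (R2) that points from $k_\ell$ toward $T_\ell$. Let $\rho=\rho_a$ for $\ell=e,c$, and $\rho=\rho_b$ for $\ell=r$.

By (A.6), $\theta_t-\theta_t(\vartheta)$ is constant between $k_\ell$ and $T_\ell$, with modulus at least $\rho/2$. Apply (A.3) to the maximum of $|\sum_{I'}\tilde\varepsilon_t|/\sqrt N+\sum_{I'}\varepsilon_t^2/N$ over intervals $I'$ within $2N$ of $T_\ell$. This maximum has bounded mean by Doob's inequality. Passing (R2) then implies, for any nonrandom $n$,

$$
\sum_I\min\{\rho|y_{t-1}|/\sqrt N,1\}\le4\big[x+\pi(N)+\Xi\Lambda(N/n)^2\big].\tag{A.7}
$$

Suppose now that

$$
n\ge1,\qquad\pi(N)\le C\Lambda(N/n),\qquad\rho|y_{t-1}|\ge\kappa/\sqrt n\ \text{ on }I.\tag{A.8}
$$

Taking $\kappa\le1$, the left side of (A.7) is at least $\kappa\sqrt{N/n}$, and hence $D=O_p(x^2n)$. It suffices to verify (A.8) on events whose limiting probability is arbitrarily close to one.

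*Step 3: collapse and emergence.* For $\ell=c$, Step 1 gives (A.8) with $n=1$.

For $\ell=e$, consider the event that $|y_t|\ge\kappa\sqrt T$ on $[T_e-\kappa T,T_c]$. By Assumption 1(c) and (A.1), its limiting probability tends to one as $\kappa\to0$. On this event $k_e\ge T_e-\kappa T$, since otherwise the left side of (A.5) would be at least of order $T\rho_a$. Thus (A.8) holds with $n=n_e$, the bound on $\pi$ following from (A.6).

*Step 4: under Assumption 2, $|k_r-T_r|=O_p(x^3/\rho_b)$.* Write $\rho=\rho_b$, $z_t=\sqrt\rho\,y_t$, and $\Lambda=\Lambda(\rho N)$. We may assume $\rho N\ge1$. We seek a lower bound for
$$q=N^{-1}\sum_I\min(|z_{t-1}|,1).$$

Since $I\subset(T_c,T]$, on $I$ we have $z_t=z_t'+\sqrt\rho\,\varepsilon_t$, where $z_t'=(1+\theta_t)z_{t-1}$ and $\theta_t\in\{-\rho,0\}$. Fix a smooth, compactly supported $g$ with $g(z)=z^2$ on $[-2,2]$. Taylor's theorem gives

$$
\begin{aligned}
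g(z_t)-g(z_{t-1})\ge{}&\sqrt\rho\,g'(z_t')\varepsilon_t+\rho\varepsilon_t^2-C\rho\min(|z_{t-1}|,1)\\
&-C\rho\varepsilon_t^2\big(1\{|z_{t-1}|>1\}+1\{\rho\varepsilon_t^2>1\}\big).
\end{aligned}
$$

By (A.3), both $N^{-1/2}|\sum_Ig'(z_t')\varepsilon_t|$ and $N^{-1}\sum_I|\varepsilon_t|^{2+2\gamma}$ are at most $\Xi\Lambda^2$. By (A.2) and a union bound over dyadic $N\ge1/\rho$, we have $N^{-1}\sum_I\varepsilon_t^2\ge\sigma^2/2$ wpa1. Summing the last display over $I$, dividing by $\rho N$, and using Hölder's inequality, we obtain

$$
\frac{\sigma^2}2\le\frac C{\rho N}+\frac{\Xi\Lambda^2}{\sqrt{\rho N}}+C\rho^\gamma\Xi\Lambda^2+Cq+C(\Xi\Lambda^2)^{1/(1+\gamma)}q^{\gamma/(1+\gamma)}.
$$

The third term is $o_p(1)$ because $\Lambda=O(\log T)$. The first three terms therefore total at most $\sigma^2/4$ once $\rho N$ exceeds some $O_p(1)$ bound. In that case $q\ge\kappa(\Xi\Lambda^2)^{-1/\gamma}$.

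Now use (A.7) with $n=1/\rho$. Its left side is at least $q\sqrt{\rho N}$, and $\pi(N)\le C\Lambda$. Hence $\sqrt{\rho N}\le O_p(x)\Lambda^{2+2/\gamma}$, which implies $\rho N=O_p(x^3)$.

*Step 5: recovery.* Passing to subsequences, we may assume one of three cases:

- $G\ge1$;
- $G<1$ and $\rho_bTG^2/x^3\to\infty$;
- $\rho_bTG^2=O(x^3)$.

Assumption 2 is available in the last two cases. In the third, $n_r\ge\kappa/(x^3\rho_b)$, and Step 4 gives the claim.

In the first two cases, let $m=\lfloor\kappa T\min(1,G^2)\rfloor$. The second moment of $\max_{|t-T_r|\le m}|\tilde y_t|$ is at most $C(1/\rho_b+m)\le(C\kappa+o(1))TG^2$. The other term in (A.1) has modulus at least $G|y_{T_e}|(1+o_p(1))$. Comparing both terms with $\kappa^{1/4}\sqrt TG$ shows that the event
$$|y_t|\ge\kappa\sqrt TG\quad\text{for all }|t-T_r|\le m$$
has limiting probability tending to one as $\kappa\to0$.

On this event, $D\le m$ wpa1. This follows from (A.5), as in Step 3, in the first case, and from Step 4 in the second. Since $n_r\ge1/(\rho_b^2TG^2)$ in both cases, the last condition of (A.8) holds with $n=n_r$.

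It remains to check the penalty. If $N\ge1/\rho_b$, then $\pi(N)\le C\Lambda(\rho_bN)\le C\Lambda(N/n_r)$. If $N<1/\rho_b$, we use the following consequence of (A.6):

$$
\Big|\log\frac{G(\vartheta)}G\Big|\le C\big\{\rho_a|k_e-T_e|+(\rho_a+\rho_b)|k_c-T_c|+\rho_b|k_r-T_r|\big\}+o(1).\tag{A.9}
$$

The right side is bounded wpa1, so one of the reference scales in $\pi$ is within a constant factor of $n_r$. Thus (A.8) holds, and (i) is proved.

(ii) Let $\ell$ be fast and $k_\ell\ne T_\ell$. By (i), $|k_\ell-T_\ell|\le\log T$ wpa1. Take $t=k_\ell+1$ if $k_\ell<T_\ell$, and $t=k_\ell$ otherwise. This observation is misclassified, so (A.6) gives
$$m_{\ell,t}\le|\varepsilon_t|+2\sqrt T|y_{t-1}|/|y_{T_c}|.$$
The bound is $O_p(\log T)$ for $\ell=e$ and $O_p(\sqrt T)$ otherwise. Meanwhile, $g_\ell|y_{t-1}|$ is of order $T^{1/2-\alpha}$ for $\ell=e$, and exceeds $\exp(T^\kappa)$ otherwise. Hence $|u_t|\ge x$ wpa1.

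For $s\le k_e/2$ we have $u_s=\varepsilon_s$, so the randomization in (R3) gives

$$
y^*_{t-1}=y_{t-1}+\Pi\sum_{s\le k_e/2}(\xi_s-1)\varepsilon_s,\qquad\Pi=\prod_{s<t}(1+\theta_s(\vartheta)).
$$

Here $\Pi=1$ for $\ell=e$, and $\Pi\ge\exp(T^\kappa)$ otherwise. The event $m^*_{\ell,t}\le m_{\ell,t}$ confines $\sum\xi_s\varepsilon_s$ to two intervals of length $2m_{\ell,t}/(g_\ell\Pi)$. Also $\sum_{s\le k_e/2}\varepsilon_s^2\ge\kappa T$ wpa1. The Berry–Esseen theorem now yields

$$
P^*(m^*_{\ell,t}\le m_{\ell,t})\le\frac{Cm_{\ell,t}}{g_\ell\Pi\sqrt T}+\frac{C\max_s|\varepsilon_s|}{\sqrt T}.
$$

Both terms are negligible, the second because $\max_s|\varepsilon_s|=O_p(T^{1/(2+2\gamma)})$. Since $e^{-x}\ge(\log T)^{-C}$, (R3) rejects $\vartheta$ wpa1. ∎

In Lemmas 1 and 3, $\mathcal A_0$ may be any nonempty subset of $\{e,r\}$, with $R_\infty$ and $F$ defined accordingly. For $v=(v_\ell)_{\ell\in\mathcal A_0}$, put $Z(v)=\prod Z_\ell(v_\ell)$.

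**Lemma 1.** *Almost surely, $Z(v)\to0$ exponentially as $|v|\to\infty$. The function $F$ is continuous, and for every Borel $g\ge0$,*

$$
E\int g(R_\infty/Z(v))\,dv=E[R_\infty g(R_\infty)].\tag{A.10}
$$

**Proof.** The decay of $Z_e$ is immediate. For $Z_r$, use (2). As $v\to-\infty$, $|v|^{-1}\int_v^0X^2\to1/2$ by the ergodic theorem. As $v\to\infty$, $v^{-1}\int_0^vX^2\to\infty$, because Brownian motion spends a vanishing fraction of time in any bounded set.

Regard $Z_r$ as a functional of $Y=X$. Regard $Z_e$ as a functional of the increments of $Y(v)=B_e(v)+\max(v,0)$, namely $\log Z_e(v)=Y(0)-Y(v)+v/2$.

In each case, $Y(\cdot-v)$ differs in law from $Y$ only through its drift between $0$ and $v$. By Girsanov's theorem and Itô's formula, its density with respect to the law of $Y$ is $Z_\ell(v)$. Moreover, replacing $Y$ by $Y(\cdot+v)$ turns $Z_\ell$ into $Z_\ell(\cdot+v)/Z_\ell(v)$. By independence of the coordinates,
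$$Eg(R_\infty/Z(v))=E[Z(-v)g(R_\infty)].$$
Integrating over $v$ gives (A.10).

On bounded intervals, the increments of $\log Z_\ell$ form a continuous semimartingale with quadratic variation $dv$ or $X(v)^2dv$, and $X\ne0$ almost everywhere. By the occupation times formula, almost surely every level set of $Z_\ell$ has Lebesgue measure zero. Apply (A.10) to a single date, with $g$ the indicator of a point. It follows that $\int Z_\ell$ has no atoms. The same is then true of the independent product. ∎

The next lemma will be applied both to the observed path and to the rebuilt paths.

**Lemma 2.** *Let $y$ follow (1) with a nonrandom parameter $\vartheta=\vartheta_T$, where $d_aT^\alpha\to a$ and $d_bT^\beta\to b$. Let $\ell\in\{e,r\}$, with $\alpha>1/2$ if $\ell=e$. Write $k=k_\ell$ and $h=h_\ell$. Let $J=(k-mh,k+mh]$, with $m\in\{1,2\}$, contain no other break. Suppose that the shocks on $J$ are martingale differences such that*

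$$
\sum_JE|\varepsilon_t|^{2+2\gamma}=O(h),\qquad h^{-1}\max_{I\subset J}\Big|\sum_I(\varepsilon_t^2-\sigma^2)\Big|\ \text{is negligible}.\tag{A.11}
$$

*Put $\bar y=y_{k-mh}$ and $\psi=\psi_\ell/\sigma^2$.*

- *If $\ell=e$, assume that $\bar y^2/T$ and $T/\bar y^2$ are $O_p(1)$, and put $d=d_a$ and $w=d^2\bar y^2/\sigma^2$.*
- *If $\ell=r$, assume that $d_b\bar y^2=o_p(L)$, and put $d=w=d_b$.*

*Then, on an extended probability space, there is a copy of $Z_\ell$, independent of the past before $J$, such that:*

*(a) $\max_{|j-k|\le h/2}|\psi(j)-\log Z_\ell(w(j-k))|\to_p0$.*

*(b) $w\sum_{j\in I}e^{\psi(j)}-\int Z_\ell\to_p0$, uniformly over intervals $I$ with $[k-h/2,k+h/2]\subset I\subset[k-mh,k+mh]$.*

*(c) On $[k-mh,k+mh]$, $\max|\psi|=O_p(L^2)$ and $\max d|y_t|$ is negligible. In addition, $\max|y_t/\bar y-1|$ is negligible if $\ell=e$, and $\max_{t\le k}dy_t^2=o_p(L)$ if $\ell=r$.*

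**Proof.** We use the martingale Skorokhod representation (Hall and Heyde, 1980, Theorem A.1). It represents a square integrable martingale with differences $X_i$ as a Brownian motion at times $\tau_1+\dots+\tau_i$. Conditionally on the past of the embedding, $E\tau_i=EX_i^2$ and $E\tau_i^{1+\gamma}\le CE|X_i|^{2+2\gamma}$.

Apply it to $\varepsilon_t/\sigma$, $t\in J$, under the conditional law given the past before $J$. The Brownian motion is then independent of that past. We realize it using auxiliary randomness independent of the data, so later shocks remain martingale differences.

The variables $\tau_i-X_i^2$ are martingale differences. By Burkholder's inequality, their partial sums are uniformly $O_p(h^{1/(1+\gamma)})$. Together with (A.11), this gives $\max_i|\tau_1+\dots+\tau_i-i|=O_p(h^{1-\kappa})$. Lévy's modulus of continuity now provides a two-sided Brownian motion $B$, independent of the past, such that

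$$
h^{-1/2}\max_{|j-k|\le mh}\big|(S_j-S_k)/\sigma-B(j-k)\big|\ \text{is negligible}.\tag{A.12}
$$

In both cases below, $w$ is negligible, $wh=O_p(L)$, and $wh\to_p\infty$.

*Case $\ell=e$.* Doob's inequality gives $\max|y_t/\bar y-1|=O_p(\sqrt{h/T}+dh)$, which is negligible. By (1),

$$
\psi(j)=-\frac d{\sigma^2}\sum_{k+1}^jy_{t-1}\varepsilon_t-\frac{d^2}{2\sigma^2}\Big|\sum_{k+1}^jy_{t-1}^2\Big|.
$$

Replacing $y_{t-1}$ by $\bar y$ causes a uniformly negligible error. This is immediate for the second term. For the first, the predictable weights $d(y_{t-1}-\bar y)$ are bounded by $T^{-\kappa}h^{-1/2}$ wpa1, so we may truncate them at that level and apply Doob's inequality.

The process $B_e(v)=\operatorname{sgn}(\bar y)\sqrt wB(v/w)$ is a Brownian motion independent of the past. By (A.12), $\psi(j)-\log Z_e(w(j-k))$ is uniformly negligible. This gives (a) and (c). Part (b) follows by Riemann summation, using the modulus of continuity and Lemma 1.

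*Case $\ell=r$.* Put $H=mhw\sim mL$, $B_r(v)=\sqrt wB(v/w)$, and $X_T(v)=\sqrt w\,y_{k+\lfloor v/w\rfloor}/\sigma$. Construct $X$ from $B_r$ as in Section 3.3, and let

$$
\tilde X(v)=X(v)+\zeta e^{-(\min(v,0)+H)},\qquad\zeta=X_T(-H)-X(-H)=o_p(\sqrt H).
$$

On $[-H,H]$, the process $\tilde X$ solves

$$
\tilde X(v)=X_T(-H)-\int_{-H}^{\min(v,0)}\tilde X(s)\,ds+B_r(v)-B_r(-H).
$$

By (1) and (A.12), $X_T$ solves the same equation at the grid points, up to a negligible error. Gronwall's inequality multiplies this error and the discretization error by at most $e^H=T^{o(1)}$. Hence $\sup|X_T-\tilde X|$ is negligible.

By stationarity, $\sup_{[-H,0]}X^2=o_p(H)$, and also $\sup_{[0,H]}X^2=O_p(H)$. These bounds give the statements about $y_t$ in (c).

For $v=w(j-k)$, the identity $2y_{t-1}\Delta y_t=y_t^2-y_{t-1}^2-(\Delta y_t)^2$ gives

$$
\psi(j)=-\frac12\Big\{X_T(v)^2-X_T(0)^2-\frac w{\sigma^2}\sum_{k+1}^j(\Delta y_t)^2+\int_0^vX_T^2\Big\}.
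$$

By (A.11) and the bound on $d|y_t|$, the normalized sum differs negligibly from $v$. Thus $\psi(j)$ differs negligibly from $\log\tilde Z(v)$, defined by (2) with $\tilde X$ in place of $X$. In particular, $\max|\psi|=O_p(L^2)$.

On $[-H/2,H]$ we have $|\tilde X-X|\le|\zeta|e^{-H/2}$, so $\log\tilde Z-\log Z_r\to_p0$ uniformly there. This proves (a). Uniformly on $[-H,-H/2]$,

$$
\int_v^0\tilde X^2\le\Big\{\Big(\int_v^0X^2\Big)^{1/2}+|\zeta|\Big\}^2=(\tfrac12+o_p(1))|v|.
$$

Hence $\log\tilde Z(v)\le O_p(1)-(\frac14-o_p(1))|v|$, and this range contributes $o_p(1)$ to the sum in (b). Riemann summation over the remaining range completes the proof. ∎

**Lemma 3.** *Let Assumptions 1 and 2 hold, and suppose that the active set at $\vartheta_0$ is a fixed nonempty set $\mathcal A_0$. Let $\Theta_0$ consist of the candidates with active set $\mathcal A_0$ such that*
$$|d_a-\rho_a|+|d_b-\rho_b|\le T^{-3},\qquad|k_\ell-T_\ell|\le n_\ell\sqrt L\quad(\ell=e,c,r).$$
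*There are a copy of $Z$ and variables $\bar w_\ell=w_\ell(1+o_p(1))$ such that, uniformly on $\Theta_0$ and with $v_\ell=\bar w_\ell(k_\ell-T_\ell)$,*

$$
R(\vartheta)=(1+o_p(1))\frac{R_\infty}{Z(v)},\qquad p(\vartheta)=1-F\Big(\frac{R_\infty}{Z(v)}\Big)+o_p(1).
$$

**Proof.** Apply Lemma 2 at $\vartheta_0$ with $m=2$ to the active dates in chronological order, and let $\bar w_\ell$ be its $w$. The resulting copies of $Z_e$ and $Z_r$ are independent. Condition (A.11) follows from Assumption 2 and (A.2). The initial condition follows from Assumption 1(c) for $\ell=e$. For $\ell=r$, (A.1) and $G\le T^{-2}$ give $\rho_b\bar y^2=O_p(1)$.

Let $J$, $h$, and $\psi$ be as in this application. For $\vartheta\in\Theta_0$ and large $T$, the window $J_\ell$ lies in $J$ and contains $[T_\ell-h/2,T_\ell+h/2]$, and $|k_\ell-T_\ell|\le h/2$.

By Lemma 2(c), $u_t-\varepsilon_t$ is negligible uniformly over $t\in J$ and $\vartheta\in\Theta_0$. Hence $\hat\sigma_\ell^2-\sigma^2$ is negligible as well. Since the coefficient errors are at most $T^{-3}$ and $\max|\psi|=O_p(L^2)$, the exponent in $R_\ell$ equals $\psi(j)-\psi(k_\ell)+o_p(1)$ uniformly. Lemma 2 now gives the first assertion.

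For the second, fix $\epsilon>0$. The preceding bounds provide events of probability at least $1-\epsilon$ on which the following hold, for all $\vartheta\in\Theta_0$ and the active dates, with nonrandom bounds:

$$
\sum_{J_\ell}|u_t|^{2+2\gamma}\le Ch_\ell,\qquad\max_{I\subset J_\ell}\Big|\sum_I(u_t^2-\sigma^2)\Big|\le h_\ell T^{-\kappa},
$$

$$
C^{-1}\le y_{k_e-h_e}^2/T\le C,\qquad d_by_{k_r-h_r}^2\le o(L).
$$

Take any nonrandom sequence of samples and candidates satisfying these bounds. Under $P^*$, the rebuilt path follows (1) with parameter $\vartheta$, and its shocks on the active windows satisfy (A.11). Its value at $k_e-h_e$ is unchanged. Randomization on $J_e$ changes its value at $k_r-h_r$ by at most

$$
C\,G(\vartheta)(1-d_b)^{-h_r}\sum_{J_e}|u_t|=O(T^{-1}e^{2L})=o(1).
$$

Lemma 2 with $m=1$ therefore applies. The $\hat\sigma_\ell$ are unchanged by randomization, so $R^*(\vartheta)\Rightarrow R_\infty$. Since $F$ is continuous,
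$$\sup_z|P^*(R^*(\vartheta)\ge z)-1+F(z)|\to0.$$
The sequence was arbitrary, so this convergence is uniform over the events above and over $\Theta_0$. Combining it with the first assertion and the uniform continuity of $z\mapsto F(e^z)$ proves the second. ∎

**Proof of Theorem 1(iii).** By part (ii), $\vartheta_0\in\mathcal S$ wpa1, and $\eta\to0$. Pass to a subsequence along which the active set at $\vartheta_0$ is constant. If it is empty, then $p(\vartheta_0)=1$. Otherwise, Lemma 3 with $v=0$ gives $R(\vartheta_0)\Rightarrow R_\infty$ and $p(\vartheta_0)\Rightarrow1-F(R_\infty)$, which is uniform on $[0,1]$. For large $T$, slow dates in $\mathcal A$ are active and fast dates are not. All three claims follow. ∎

**Proof of Theorem 3.** We have $x^6=o(\sqrt L)$. By Theorem 2, (A.6), and (A.9), wpa1 every $\vartheta\in\mathcal S$ has its fast dates correct, has exactly the slow dates of $\mathcal A$ active, and lies in $\Theta_0$.

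For $0\le\epsilon<\delta$, let
$$\mathcal K_\epsilon=\{v:F(R_\infty/Z(v))\le1-\delta+\epsilon\}.$$
By Lemma 1 this set is compact, and its law does not depend on $T$. For fixed $\epsilon>0$, Lemma 3 shows that wpa1 every $\vartheta\in\mathcal C$ has $v\in\mathcal K_\epsilon$. Since $1/\bar w_\ell=O_p(n_\ell)$, the first claim follows.

The points $v$ lie on a lattice whose cells have volume $w_T(1+o_p(1))$ and diameter $o_p(1)$. Let $\mathcal K_\epsilon^+$ be the closed $\epsilon$-neighborhood of $\mathcal K_\epsilon$. Then

$$
\limsup E\min\{w_T|\mathcal C_{\mathcal A}|,M\}\le E\min\{\operatorname{Leb}(\mathcal K_\epsilon^+),M\}.
$$

As $\epsilon\downarrow0$, the compact sets $\mathcal K_\epsilon^+$ decrease to $\mathcal K_0$. Finally, (A.10) gives
$$E\operatorname{Leb}(\mathcal K_0)=E[R_\infty1\{F(R_\infty)\le1-\delta\}]=V_\delta.\qquad∎$$

**Proof of Theorem 4.** (i) We use a local version of the argument of Pratt (1961). Projecting $\mathcal C'$ on the slow coordinates preserves validity and does not increase length, so we may assume $\mathcal A=\mathcal A_0$. Let $V$ be the left side of the claimed inequality, and suppose $V<\infty$.

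Fix a sequence $\tau\in\mathcal T$. Let $U$ be the box of date vectors with $0\le k_\ell-\tau_\ell\le h_\ell\log T$ for $\ell\in\mathcal A$, the other dates being held at $\tau$. Here $h_\ell$ is computed at the true coefficients. Let $U'$ consist of the points of $U$ whose $\ell$th coordinate is at least $h_\ell$ from both ends, for each $\ell\in\mathcal A$. Then $|U'|/|U|\to1$.

Every sequence of points of $U$ belongs to $\mathcal T$. Hence limits that hold along all sequences in $\mathcal T$ hold uniformly on $U$. Write $P_k$ for the law with dates $k$. Let $\bar w$ be $w_T$ computed with $y_{\tau_e}$, so that $\bar w/w_T\to_p1$ uniformly on $U$.

Put $\mathcal C''=\mathcal C'$ if $\bar w|\mathcal C'|\le M$, and $\mathcal C''=\emptyset$ otherwise. By the definition of $V$ and Markov's inequality, uniformly on $U$,

$$
E_k[\bar w|\mathcal C''|]\le V+o(1),\qquad P_k(k\in\mathcal C'')\ge1-\delta-V/M-o(1).
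$$

For $k\in U'$, let $R_k=\bar w\sum_jdP_j/dP_k$, where the sum is over the $j\in U$ with $|j_\ell-k_\ell|\le h_\ell$ for all $\ell\in\mathcal A$. The likelihood ratio equals $\prod_\ell\exp(\psi_\ell(j_\ell)/\sigma^2)$. Lemma 2(b) therefore gives $R_k\Rightarrow R_\infty$ under $P_k$, along every sequence in $U'$. By a change of measure,

$$
\sum_{j\in U}E_j[\bar w|\mathcal C''|]\ge\sum_{k\in U'}E_k[1\{k\in\mathcal C''\}R_k]
\ge\sum_{k\in U'}\big\{\mathrm{cv}\,P_k(k\in\mathcal C'')-E_k(\mathrm{cv}-R_k)^+\big\}.
$$

Dividing by $|U|$ and letting $T\to\infty$, we obtain

$$
V\ge\mathrm{cv}\,(1-\delta-V/M)-E(\mathrm{cv}-R_\infty)^+=V_\delta-\mathrm{cv}\,V/M.
$$

Letting $M\to\infty$ proves the claim.

(ii) Let $m=\lfloor\kappa n_r\rfloor$ with $\kappa<1$. The Kullback–Leibler divergence between the laws with recovery dates $T_r$ and $T_r+m$, computed under the former, is

$$
\frac{\rho_b^2}{2\sigma^2}\sum_{t=T_r+1}^{T_r+m}Ey_{t-1}^2\le C\rho_b^2m\,(TG^2+1/\rho_b+m)\le3C\kappa.
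$$

The last step uses the fact that $m\ge1$ forces $n_r=\min\{1/\rho_b,1/(\rho_b^2TG^2)\}$. For small $\kappa$, Pinsker's inequality bounds the total variation distance by $(1-\delta)/2$. Validity at $T_r+m$ gives the claim.

(iii) We use rare jumps, in the spirit of Bahadur and Savage (1956). Let $m=\lceil Mn_e\rceil$ and $\epsilon\in(0,1)$. Take i.i.d. $N(0,\sigma^2)$ variables $z_t$ and, independently, i.i.d. Bernoulli variables $\chi_t$ with mean $\epsilon/m$. Define

$$
\varepsilon_t=z_t+\rho_a\Big(\sum_{s<t}z_s\Big)\Big(\frac{m\chi_t}\epsilon-1\Big)1\{T_e-m<t\le T_e\}.
$$

These are martingale differences with $E\varepsilon_t^2\le\sigma^2(1+\rho_a^2Tm/\epsilon)$, which is bounded because $\alpha\ge1/2$. They differ from $z_t$ at only $m=o(T)$ dates, so Assumption 1 holds.

Generate (1) from these shocks, with $y_0=0$ and emergence date $T_e-m$. With probability at least $1-\epsilon$, all the $\chi_t$ in $(T_e-m,T_e]$ vanish. On that event, induction on $t$ shows that the path equals the Gaussian path with shocks $z_t$ and emergence date $T_e$.

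The coverage requirement for the constructed array therefore implies $\liminf P(T_e-m\in\mathcal C')\ge1-\delta-\epsilon$ in the Gaussian model. Letting $\epsilon\to0$ completes the proof. ∎
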